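# WHICH FISHER MARKETS CAN BE MODELED BY MONOTONE LINEAR WEIGHTED COMPLEMENTARITY PROBLEMS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher market with linear utilities is the motivating example for the weighted Complementarity Problem (wCP). This paper asks which other buyers can be modeled by a monotone linear wCP. We consider exact models over the nonnegative orthant in which quantities and prices enter linearly, and which remain monotone when a linear buyer joins the market. We prove that a buyer has such a model, with matrices independent of the budget, if and only if the demand comes from a Cobb–Douglas utility of characteristics produced by finitely many linear activities. For homothetic buyers the same class is obtained even if the matrices may depend on the budget. The proof rests on a factorization theorem, which also yields a buyer whose demand is computable in polynomial time but whose models all have exponential size. If the matrices may depend on the budget, then some nonhomothetic buyers can be modeled, although every model can still be made skew-symmetric. CES buyers other than the linear, Cobb–Douglas and Leontief ones have no model of this kind.

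**Key words.** weighted complementarity, Fisher equilibrium, homothetic demand, weighted centering, extension complexity

**AMS subject classifications.** 90C33, 91B50, 90C51

## 1. Introduction.

Our purpose is to find out how far the weighted complementarity approach to market equilibria reaches. A linear weighted Complementarity Problem (wCP), as introduced by Potra [15], asks for a solution of

$$xs=w,\qquad Px+Qs+Ry=a,\qquad x,s\ge0, \tag{1.1}$$

where $w\ge 0$ is given. It is monotone if $P\Delta x+Q\Delta s+R\Delta y=0$ implies $\Delta x^T\Delta s\ge0$. Building on Eisenberg and Gale [9] and Ye [22], Potra wrote the linear Fisher market in this form. The utilities determine the matrices, and the budgets form the weight vector. His interior-point methods, however, are designed for all monotone linear wCPs. This class contains Anstreicher's Linear Programming and Weighted Centering (LPWC) problem [1], its quadratic version, and problems that are not written as optimality conditions at all. It is natural to ask which additional markets are gained from this generality.

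Several positive results are known. Ye [21] reduced markets with Leontief and more general piecewise linear utilities to weighted centering, and Jain and Vazirani [10] studied markets defined by programs of Eisenberg–Gale type with linear constraints. General convex programs cover all concave homogeneous utilities [8] and some nonhomogeneous ones [3]. The theory of wCP has been extended to sufficient problems [16] and to Jordan algebras [4]. Juditsky and Nemirovski [11] gave a calculus for constructing conic representations of monotone operators, a notion different from the one used here. We know of no earlier description of the buyers that a monotone linear wCP can model.

We describe a buyer by a *block*, which is a system of the form (1.1) having the bundle and the prices among its variables. The block is *monotone* if joining it to the usual block of a linear buyer produces a monotone wCP. It may have any finite size and arbitrary real coefficients.

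The main contribution of the paper is Theorem 3.3. A buyer has monotone blocks with the same matrices for all budgets if and only if the demand is generated by a utility

$$U(q)=\max\Big\{\prod_i (Fz)_i^{\alpha_i}\ :\ Gz\le q,\ z\ge0\Big\}, \tag{1.2}$$

with nonnegative $F$, $G$ and $\alpha$. Homotheticity is a conclusion here, and no smoothness is assumed. If the buyer is known to be homothetic, then a monotone block for a single budget already forces (1.2). Markets with the utilities (1.2) are LPWC problems. Thus, in both situations, general monotone wCPs model exactly the same buyers as LPWC.

The key step is a factorization theorem in the spirit of Yannakakis [20], which determines the least size of a monotone block for a homothetic buyer. Together with a theorem of Rothvoss [18], it gives an exponential lower bound for a buyer whose demand is easy to compute.

In Section 4 we allow both nonhomothetic buyers and matrices that depend on the budget. We prove that every monotone block of a buyer can be made skew-symmetric, and we exhibit a buyer with an inferior good who has such a block. We also show that a CES buyer with exponent $\rho\in(-\infty,1)\setminus\{0\}$ and at least two goods has no monotone block.

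**Conventions.** Products and quotients of vectors are taken componentwise, $e$ is the vector of ones, and $[u;v]$ is the column obtained by stacking $u$ and $v$. For a weight vector $w$ we put $\mathcal I=\{i:w_i>0\}$.

We use the following standard facts [2, 6]. A set defined from semialgebraic sets by a first-order formula is semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function $f$ of one variable is algebraic, and it is real analytic outside a finite set. As $\lambda\to\infty$, either $f(\lambda)$ is asymptotic to $c\lambda^k$ with $c\ne0$, or it is eventually zero. We write $\deg f=k$ in the first case and $\deg f=-\infty$ in the second.

## 2. Modeling a buyer by a linear wCP.

We consider $d$ goods. A *buyer* is given by a continuous, locally nonsatiated utility $u:\mathbb R^d_+\to\mathbb R$ whose demand sets

$$D_B(p)=\operatorname{argmax}\{u(q): q\ge0,\ p^Tq\le B\},\qquad p>0,\ B>0,$$

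are convex, as they are when $u$ is quasiconcave. These sets are nonempty and compact, and their elements satisfy $p^Tq=B$. The graph

$$\Gamma_B=\{(q,p): p>0,\ q\in D_B(p)\}$$

is closed in $\mathbb R^d\times\mathbb R^d_{++}$. With $\Gamma=\Gamma_1$ we have $\Gamma_B=\{(q,Bp):(q,p)\in\Gamma\}$. The buyer is *homothetic* if $(q,p)\in\Gamma$ implies $(\lambda q,p/\lambda)\in\Gamma$ for all $\lambda>0$.

### 2.1. Monotone blocks.

For $v=[q;p;x;s]\in\mathbb R^{2d+2n}$ we denote

$$\Phi(v)=x^Ts-q^Tp .$$

**DEFINITION 2.1.** A *block of size $n$* consists of an affine subspace $\mathcal A=a+\mathcal L$ of $\mathbb R^{2d+2n}$, where $\mathcal L$ is a linear subspace, and a weight $w\in\mathbb R^n_+$. Its *solutions* are the points $v\in\mathcal A$ with $x,s\ge0$ and $xs=w$. The block is *monotone* if $\Phi\ge0$ on $\mathcal L$, and *skew-symmetric* if $\Phi=0$ on $\mathcal L$. It *models* the set of all pairs $(q,p)$ with $p>0$ that extend to a solution.

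Free variables are allowed, since they can be eliminated by projection. The subspace $\mathcal L$ plays the role of the matrices in (1.1). We say that a buyer *has a monotone block* if some monotone block models $\Gamma$. Multiplying $p$, $s$ and $w$ by $B$ then gives a monotone block for $\Gamma_B$, and conversely. In general this operation changes $\mathcal L$.

Let us explain why the condition $\Phi\ge0$ is the appropriate one. Given a block for each buyer, we join the blocks by using a common price vector and imposing $\sum_jq^j=e$. This gives a linear wCP whose solutions with $p>0$ describe the equilibria with positive prices. Since $\sum_j\Delta q^j=0$, we have

$$\sum_j(\Delta x^j)^T\Delta s^j=\sum_j\Phi(\Delta v^j).$$

Hence monotone blocks give a monotone wCP. Conversely, the usual block for the linear utility $c^Tq$ is

$$x=[c^Tq;q],\qquad s=[\pi;p-\pi c],\qquad w=[B;0],$$

with $\pi$ free. On this subspace $\Phi=0$, while $q$ and $p$ are unrestricted. Therefore a block joined to one linear buyer gives a monotone wCP only if the block is monotone.

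The second part of the next lemma is the familiar maximality argument for monotone operators, going back to Minty [14].

**LEMMA 2.2.**

1. *If $\Delta v$ is the difference of two solutions of a block, then $\Delta x\Delta s\le0$ and*
$$\Phi(\Delta v)+\sum_i|\Delta x_i\Delta s_i|=-\Delta q^T\Delta p. \tag{2.1}$$
*For $i\in\mathcal I$, the equality $\Delta x_i\Delta s_i=0$ implies $\Delta x_i=0$.*
2. *If $\Gamma\subset\Gamma'\subset\mathbb R^d\times\mathbb R^d_{++}$ and $\Delta q^T\Delta p\le0$ for any two points of $\Gamma'$, then $\Gamma'=\Gamma$. In particular, a monotone block models $\Gamma$ as soon as every point of $\Gamma$ extends to a solution.*

*Proof.* Denote the two solutions by $v,v'$. The product $\Delta x_i\Delta s_i$ equals $-w_i(\Delta x_i)^2/(x_ix_i')$ if $w_i>0$, and $-x_is_i'-x_i's_i$ if $w_i=0$. This proves 1).

Let $(q,p)\in\Gamma'$ and assume that $q\notin D_1(p)$. There is $h$ such that $h^Tq<h^Tq'$ for all $q'\in D_1(p)$. For small $t>0$ choose $q_t\in D_1(p+th)$. By hypothesis $h^Tq_t\le h^Tq$. The $q_t$ are bounded and their cluster points as $t\to0$ lie in $D_1(p)$, which is a contradiction. The last assertion follows from (2.1). ∎

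### 2.2. Cobb–Douglas–Lancaster buyers.

Let $G\ge0$ have no zero column, let $F\ge0$ have no zero row, and let $\alpha>0$ satisfy $e^T\alpha=1$. The utility (1.2) is then continuous, concave and homogeneous of degree one. It is an instance of Lancaster's consumption model [12]: activities $z$ use the goods $Gz$ and produce the characteristics $Fz$.

We call a buyer a *Cobb–Douglas–Lancaster (CDL) buyer* if the demand coincides with that of such a utility. Linear, Leontief and Cobb–Douglas buyers are examples. The following lemma is the Eisenberg–Gale construction in our notation.

**LEMMA 2.3.** *For every $B>0$, the block*

$$q=Gz,\qquad x=[Fz;z],\qquad s=[\pi;G^Tp-F^T\pi],\qquad w=[B\alpha;0], \tag{2.2}$$

*with $z,\pi,p$ free, is skew-symmetric and models the set $\Gamma_B$ of the utility (1.2).*

*Proof.* The linear equations give $x^Ts=q^Tp$. For $p>0$, the demanded bundles are the vectors $Gz$ for which $z$ maximizes $B\sum_i\alpha_i\log(Fz)_i$ subject to $p^TGz\le B$ and $z\ge0$. With $\pi=B\alpha/(Fz)$ and a multiplier $\theta$, the optimality conditions are

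$$z\ge0,\qquad \theta G^Tp-F^T\pi\ge0,\qquad z^T(\theta G^Tp-F^T\pi)=0,\qquad p^TGz=B.$$

They force $\theta=1$, so they give a solution of (2.2). Conversely, a solution of (2.2) has $p^TGz=x^Ts=B$, so it satisfies these conditions with $\theta=1$. ∎

Joining the blocks (2.2) gives the optimality system of the LPWC problem

$$\text{maximize }\sum_jB_j\sum_i\alpha^j_i\log y^j_i\quad\text{subject to}\quad y^j=F^jz^j,\quad \sum_jG^jz^j=e,\quad y^j,z^j\ge0 .$$

We may add a disposal activity for each good without changing the utilities. The system is then strictly feasible, and the algorithms of [15] apply to it.

## 3. The buyers that can be modeled.

In this section we prove the converse of Lemma 2.3. The difficulty is that the auxiliary variables of a block need not share the symmetries of the demand. For instance, rescaling the prices of a homothetic buyer may change $x$ and $s$ in a complicated nonlinear way. We therefore pass to a limit in which the symmetry is restored.

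### 3.1. A scaling lemma.

The limit used below is analogous to the initial degeneration of a linear space in tropical geometry [13]. Its effect here is to turn the monotonicity inequality into an identity.

**LEMMA 3.1.** *Let $\Phi\ge0$ on $\mathcal L$, and let*

$$v_\gamma(\lambda)=[q_\gamma(\lambda);p_\gamma(\lambda);x_\gamma(\lambda);s_\gamma(\lambda)]\in a+\mathcal L,\qquad\lambda>0,$$

*be semialgebraic curves indexed by an arbitrary nonempty set. Assume that, as $\lambda\to\infty$, the finite limits $\bar q_\gamma=\lim q_\gamma(\lambda)/\lambda$ and $\bar p_\gamma=\lim\lambda p_\gamma(\lambda)$ exist, and that each product $x_{\gamma,i}(\lambda)s_{\gamma',i}(\lambda)$ is bounded.*

*Then, after interchanging $x_i$ and $s_i$ for some $i$, there are an index set $N$ and exponents $k_i\ge0$, $i\in N$, with the following properties.*

1. *The limits $\bar x_{\gamma,i}=\lim\lambda^{-k_i}x_{\gamma,i}(\lambda)$ and $\bar s_{\gamma,i}=\lim\lambda^{k_i}s_{\gamma,i}(\lambda)$ exist and are finite.*
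2. *For any finite family of indices $\gamma_j$ and numbers $\mu_j>0$, $c_j\in\mathbb R$,*
$$\begin{aligned}\lim_{\lambda\to\infty}\Phi\Big(\sum_jc_jv_{\gamma_j}(\mu_j\lambda)\Big)={}&\sum_{i\in N}\Big(\sum_jc_j\mu_j^{k_i}\bar x_{\gamma_j,i}\Big)\Big(\sum_jc_j\mu_j^{-k_i}\bar s_{\gamma_j,i}\Big)\\&-\Big(\sum_jc_j\mu_j\bar q_{\gamma_j}\Big)^T\Big(\sum_jc_j\mu_j^{-1}\bar p_{\gamma_j}\Big).\end{aligned} \tag{3.1}$$
3. *For all $\gamma,\gamma'$,*
$$\bar q_\gamma^{\,T}\bar p_{\gamma'}=\sum_{i\in N,\ k_i=1}\bar x_{\gamma,i}\,\bar s_{\gamma',i}. \tag{3.2}$$

*Proof.* Let $N$ consist of those $i$ for which some $x_{\gamma,i}$ and some $s_{\gamma',i}$ have finite degree. The other indices contribute zero to the left-hand side of (3.1) for large $\lambda$.

For $i\in N$, the boundedness assumption gives $\deg x_{\gamma,i}+\deg s_{\gamma',i}\le0$ for all $\gamma,\gamma'$. Hence $k_i=\sup_\gamma\deg x_{\gamma,i}$ is finite, and

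$$\deg x_{\gamma,i}\le k_i,\qquad \deg s_{\gamma,i}\le-k_i\qquad\text{for all }\gamma .$$

If $k_i<0$, we interchange $x_i$ and $s_i$ and replace $k_i$ by $-k_i$. This proves 1). Point 2) follows because $\Phi$ is unchanged when $q,p,x_i,s_i$ are multiplied by $\lambda^{-1},\lambda,\lambda^{-k_i},\lambda^{k_i}$, respectively.

Let $E=\{0,1,-1\}\cup\{\pm k_i:i\in N\}$. The functions $\mu\mapsto\mu^k$, $k\in E$, are linearly independent. Therefore there are finitely many $\mu_j>0$ and coefficients $c_j^+,c_j^-$ such that, for $k\in E$,

$$\sum_jc_j^+\mu_j^k=\begin{cases}1,&k=1,\\0,&k\ne1,\end{cases}\qquad\quad \sum_jc_j^-\mu_j^k=\begin{cases}1,&k=-1,\\0,&k\ne-1.\end{cases}$$

For $\theta=\pm1$ consider the vector

$$\sum_jc_j^+v_\gamma(\mu_j\lambda)+\theta\sum_jc_j^-v_{\gamma'}(\mu_j\lambda).$$

Its coefficients sum to zero, because $0\in E$. Hence it lies in $\mathcal L$, and (3.1) gives

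$$0\le\theta\Big(\sum_{k_i=1}\bar x_{\gamma,i}\bar s_{\gamma',i}-\bar q_\gamma^{\,T}\bar p_{\gamma'}\Big).$$

Using both signs of $\theta$ we obtain (3.2). ∎

### 3.2. The factorization theorem.

For $\gamma=(q,p)$ and $\gamma'=(q',p')$ in $\Gamma$, the number $q^Tp'$ is the cost, at one price vector, of a bundle demanded at another. A *factorization of size $n$* consists of a vector $w\in\mathbb R^n_+$ and maps $X,S:\Gamma\to\mathbb R^n_+$ such that

$$q^Tp'=X(\gamma)^TS(\gamma'),\qquad X(\gamma)S(\gamma)=w\qquad\text{for all }\gamma,\gamma'\in\Gamma. \tag{3.3}$$

**THEOREM 3.2.** *A homothetic buyer has a monotone block of size at most $n$ if and only if there is a factorization of size at most $n$.*

*Proof.* Let a monotone block model $\Gamma$. By homotheticity, for each $\gamma=(q,p)\in\Gamma$ we can select a semialgebraic curve of solutions

$$v_\gamma(\lambda)=[\lambda q;\,p/\lambda;\,x_\gamma(\lambda);\,s_\gamma(\lambda)].$$

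Monotonicity, applied to $v_\gamma(\lambda)-v_{\gamma'}(\lambda)$, gives

$$x_\gamma^Ts_{\gamma'}+x_{\gamma'}^Ts_\gamma=2e^Tw-\Delta x^T\Delta s\le2e^Tw-\Delta q^T\Delta p . \tag{3.4}$$

The right-hand side does not depend on $\lambda$, and all terms on the left are nonnegative. Thus Lemma 3.1 applies. Let $X(\gamma)$ and $S(\gamma)$ consist of the limits $\bar x_{\gamma,i}$ and $\bar s_{\gamma,i}$ with $k_i=1$. They are nonnegative and $\bar x_{\gamma,i}\bar s_{\gamma,i}=w_i$, so (3.2) is a factorization of size at most $n$.

Conversely, given (3.3), define

$$\mathcal L_+=\operatorname{span}\{[q;X(\gamma)]:\gamma\in\Gamma\},\qquad \mathcal L_-=\operatorname{span}\{[p;S(\gamma)]:\gamma\in\Gamma\}.$$

By bilinearity,

$$q^Tp=x^Ts\qquad\text{whenever }[q;x]\in\mathcal L_+,\ [p;s]\in\mathcal L_- . \tag{3.5}$$

These two linear conditions and the weight $w$ define a skew-symmetric block. Every point of $\Gamma$ extends to a solution, so the block models $\Gamma$ by Lemma 2.2. ∎

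### 3.3. The classification.

**THEOREM 3.3.** *For any buyer the following statements are equivalent:*

1. *(matrices independent of the budget) there is a subspace $\mathcal L$, with $\Phi\ge0$ on $\mathcal L$, such that for every $B>0$ some translate of $\mathcal L$ and some weight form a block that models $\Gamma_B$;*
2. *the buyer is homothetic and has a monotone block;*
3. *the buyer is a CDL buyer.*

*Proof.* Lemma 2.3 shows that 3) implies 1).

Assume 1). We have to prove that the buyer is homothetic. The set $\Gamma$ is semialgebraic, since it is modeled by a block. Hence the triples $(B,a,w)$ for which $(a+\mathcal L,w)$ models $\Gamma_B$ form a semialgebraic set, and we can choose $a$ and $w$ as semialgebraic functions of $B$. For each $\gamma=(q,p)\in\Gamma$ we then select a semialgebraic curve $\hat v_\gamma(B)$ of solutions extending $(q,Bp)$. We fix $\gamma_0=(q_0,p_0)\in\Gamma$ and put

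$$v_\gamma(\lambda)=\lambda\big(\hat v_\gamma(\lambda^{-2})-\hat v_{\gamma_0}(\lambda^{-2})\big)=[\lambda(q-q_0);\,(p-p_0)/\lambda;\,x_\gamma(\lambda);\,s_\gamma(\lambda)]\in\mathcal L .$$

Multiplying (2.1) by $\lambda^2$, we obtain for every $i$ and $\lambda$

$$(q-q')^T(p-p')\le(x_{\gamma,i}-x_{\gamma',i})(s_{\gamma,i}-s_{\gamma',i})\le0. \tag{3.6}$$

Since $v_{\gamma_0}=0$, each $x_{\gamma,i}s_{\gamma,i}$ is bounded. It follows that $x_{\gamma,i}s_{\gamma',i}$ and $x_{\gamma',i}s_{\gamma,i}$ have a bounded product and, by (3.6), a bounded sum. Both are therefore bounded, and Lemma 3.1 gives

$$(q-q_0)^T(p'-p_0)=\sum_{k_i=1}\bar x_{\gamma,i}\bar s_{\gamma',i}.$$

Let $\gamma_1,\dots,\gamma_m,\gamma_{m+1}=\gamma_1$ be a cycle in $\Gamma$. Passing to the limit in (3.6) shows that, for each $i$, the sequences $\bar x_{\gamma_j,i}$ and $\bar s_{\gamma_j,i}$ are oppositely ordered. By the rearrangement inequality,

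$$\sum_{j=1}^mq_j^T(p_{j+1}-p_j)=\sum_{k_i=1}\ \sum_{j=1}^m\bar x_{\gamma_j,i}\big(\bar s_{\gamma_{j+1},i}-\bar s_{\gamma_j,i}\big)\ge0 .$$

By Rockafellar's theorem on cyclic monotonicity [17, Theorem 24.8], there is a proper concave function $\phi$ such that $q$ is a supergradient of $\phi$ at $p$ whenever $(q,p)\in\Gamma$. In particular $\phi$ is finite on $\mathbb R^d_{++}$. Lemma 2.2 shows that $D_1(p)$ is the whole superdifferential $\partial\phi(p)$ for $p>0$.

For $q\in D_1(\lambda p)$ we have $p^Tq=1/\lambda$. Thus the concave function $\lambda\mapsto\phi(\lambda p)$ has the supergradient $1/\lambda$ at every $\lambda>0$, and so $\phi(\lambda p)=\phi(p)+\log\lambda$. Consequently $\partial\phi(p/\lambda)=\lambda\,\partial\phi(p)$, which proves 2).

Assume now 2), and take the factorization given by Theorem 3.2. Setting $\gamma'=\gamma$ in (3.3) gives $e^Tw=1$. The polyhedral cone

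$$\{[q;x]\in\mathcal L_+:x\ge0\}$$

has finitely many generators $[g_j;\xi_j]$. By (3.5),

$$g_j^Tp=\xi_j^TS(\gamma)\ge0\qquad\text{for all }\gamma=(q,p)\in\Gamma. \tag{3.7}$$

Every $p>0$ occurs here, so $g_j\ge0$. If $g_j=0$, then $(\xi_j)_{\mathcal I}=0$, because $S(\gamma)_{\mathcal I}>0$. We discard the generators with $g_j=0$. Let $G$ and $F$ have the remaining $g_j$ and $(\xi_j)_{\mathcal I}$ as columns, and let $\alpha=w_{\mathcal I}$.

For $\gamma=(q,p)\in\Gamma$ the vector $[q;X(\gamma)]$ belongs to the cone. Hence $q=Gz$ and $X(\gamma)_{\mathcal I}=Fz$ for some $z\ge0$. In particular $F$ has no zero row. With $\pi=S(\gamma)_{\mathcal I}$ we have $(Fz)\pi=\alpha$, and (3.7) gives $G^Tp-F^T\pi\ge0$. Finally,

$$z^T(G^Tp-F^T\pi)=q^Tp-e^T\alpha=0 .$$

Thus every point of $\Gamma$ extends to a solution of (2.2) with $B=1$. By Lemma 2.2 this block models $\Gamma$, and by Lemma 2.3 it models the demand of (1.2). This proves 3). ∎

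The conclusion does not depend on the market being assembled buyer by buyer. For a vector of nonnegative budgets, consider the graph of the aggregate demand $\sum_jD^j_{B_j}(p)$, where $D^j_0(p)=\{0\}$.

**COROLLARY 3.4.** *The aggregate demand of a finite set of buyers can be modeled, for all nonnegative budgets, by monotone blocks with a common subspace $\mathcal L$ if and only if every buyer is a CDL buyer.*

*Proof.* For necessity, set all budgets but one to zero and apply Theorem 3.3. For sufficiency, take the blocks (2.2) with a common $p$ and put $q=\sum_jq^j$. For a zero budget and $p>0$, the block (2.2) is solvable and forces $q^j=0$, as required. ∎

### 3.4. The size of a model.

Theorem 3.2 makes lower bounds for linear programs available for monotone wCPs. Let the goods be the edges of the complete graph on $\nu$ nodes, with $\nu$ even. Let the columns of $G$ be the incidence vectors of the perfect matchings, and consider

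$$U(q)=\max\{e^Tz: Gz\le q,\ z\ge0\}. \tag{3.8}$$

This CDL buyer spends the budget on the cheapest perfect matchings, so a demanded bundle can be found in polynomial time [7]. Rothvoss [18] proved that any polyhedron that projects onto the perfect matching polytope requires $2^{\Omega(\nu)}$ inequalities.

**COROLLARY 3.5.** *Every monotone block for the buyer (3.8) has size $2^{\Omega(\nu)}$.*

*Proof.* A monotone block of size $n$ gives a factorization of size at most $n$. Let $\kappa(p)$ be the least cost of a perfect matching, and let $\Gamma_*=\{(q,p)\in\Gamma:\kappa(p)=1\}$. We first show that $X(\gamma)_{\mathcal I}$ is constant on $\Gamma_*$.

If two points of $\Gamma_*$ have the same $q$ or the same $p$, then they have the same $X_{\mathcal I}$, by Lemma 2.2 applied to the block (3.5). Any two points of $\Gamma_*$ are joined by a finite chain of such pairs. Indeed, the segment between their prices splits into finitely many closed intervals, on each of which one matching is cheapest. We pair the incidence vector of that matching with both endpoints of its interval, each normalized so that $\kappa=1$. Hence $X_{\mathcal I}$ has a constant value $\xi$ on $\Gamma_*$.

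Consider the polyhedron

$$\{[q;x]\in\mathcal L_+:\ x\ge0,\ x_{\mathcal I}=\xi,\ e^Tq=\nu/2\},$$

which is described by equations and at most $n$ inequalities. Its projection on $q$ contains every column of $G$, since all matchings cost $1$ at the prices $2e/\nu$.

Conversely, let $[q;x]$ belong to the polyhedron. For $\gamma'=(q',p')\in\Gamma_*$ we have

$$q^Tp'=x^TS(\gamma')\ge\xi^TS(\gamma')_{\mathcal I}=e^Tw=1 .$$

By homogeneity $q^Tp\ge\kappa(p)$ for all $p>0$. Adding a multiple of $e$ to $p$ changes both sides by the same amount, so the inequality holds for all $p\in\mathbb R^d$. Thus $q$ lies in the perfect matching polytope. The projection equals that polytope, and the bound follows. ∎

## 4. Matrices that depend on the budget.

In this section a buyer is only required to have a monotone block for one budget. Our tool is analytic continuation. The next lemma is a version of the sign argument behind the reality of all critical points of a product of positive powers of real linear forms [19]. See [5] for the role of that result in the study of central paths.

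Let $v(t)$ be a semialgebraic curve that is analytic on an open interval. Its components are algebraic over $\mathbb C(t)$. Therefore $t$ and $v$ extend to meromorphic functions on a compact connected Riemann surface.

**LEMMA 4.1.** *If the curve consists of solutions of a monotone block, then, at every point of this surface where $v$ is finite, $\operatorname{Im}v\in\mathcal L$ and*

$$0\le\Phi(\operatorname{Im}v)\le-(\operatorname{Im}q)^T\operatorname{Im}p .$$

*Proof.* The real linear equations defining $\mathcal A$ and the equations $xs=w$ persist under continuation. Hence $\operatorname{Im}v\in\mathcal L$. If $x_i\ne0$, then

$$\operatorname{Im}x_i\operatorname{Im}s_i=-w_i(\operatorname{Im}x_i)^2/|x_i|^2\le0,$$

and if $x_i=0$ this product vanishes. ∎

### 4.1. Reduction to skew-symmetric blocks.

The next theorem says that a positive semidefinite term, such as the one contributed by a quadratic objective, is never needed to model a buyer.

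**THEOREM 4.2.** *If a buyer has a monotone block, then the buyer has a skew-symmetric block with the same size and weight. It is obtained by replacing $\mathcal A$ with the affine hull of the solutions having $p>0$.*

*Proof.* Since $\Phi$ is positive semidefinite on $\mathcal L$, there is a real matrix $H$ with $\Phi(v)=\|Hv\|_2^2$ for $v\in\mathcal L$. It suffices to show that $Hv$ has the same value at all solutions with $p>0$.

For each $p>0$ we select a semialgebraic curve of solutions

$$v_p(\lambda)=[q_p(\lambda);\,p/\lambda;\,x_p(\lambda);\,s_p(\lambda)],\qquad\lambda>0 .$$

The budget is exhausted, so $p^Tq_p(\lambda)=\lambda$. On the Riemann surface of any analytic piece of this curve, Lemma 4.1 gives

$$\|\operatorname{Im}Hv_p\|_2^2\le-\operatorname{Im}\lambda\,\operatorname{Im}(1/\lambda)\le1$$

outside a finite set. A meromorphic function with bounded imaginary part has no poles, so on a compact surface it is constant. Thus $Hv_p(\lambda)$ is piecewise constant.

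If $v,v'$ are any solutions with prices $p/\lambda$ and $p/\lambda'$, then (2.1) yields

$$\|H(v-v')\|_2^2\le\frac{(\lambda-\lambda')^2}{\lambda\lambda'} .$$

Hence $Hv_p(\lambda)$ is continuous and does not depend on the selection. Therefore $Hv$ has a single value $h(p)$ on all solutions whose price is a positive multiple of $p$.

It remains to compare different rays. The vector $q_p(\lambda)/\lambda$ is nonnegative and has scalar product $1$ with $p$. Being bounded and semialgebraic, it has a limit $\bar q_p$, and $\bar q_p^{\,T}p=1$. For two of our curves the right-hand side of (3.4) is bounded, so Lemma 3.1 applies. We use (3.1) for the vector $v_p(\mu\lambda)-v_{p'}(\lambda)\in\mathcal L$. For every $\mu>0$ this gives

$$\|h(p)-h(p')\|_2^2=\sum_{i\in N}(\mu^{k_i}\bar x_{p,i}-\bar x_{p',i})(\mu^{-k_i}\bar s_{p,i}-\bar s_{p',i})-(\mu\bar q_p-\bar q_{p'})^T(p/\mu-p').$$

Distinct powers of $\mu$ are linearly independent. Comparing the constant terms and using $\bar x_{p,i}\bar s_{p,i}=w_i$, we get

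$$\|h(p)-h(p')\|_2^2=\sum_{k_i=0}(\bar x_{p,i}-\bar x_{p',i})(\bar s_{p,i}-\bar s_{p',i})+2\Big(\sum_{k_i>0}w_i-1\Big).$$

Taking $p'=p$ shows that the last parenthesis vanishes. Each term of the first sum is nonpositive, as in Lemma 2.2. Hence $h(p)=h(p')$. ∎

### 4.2. A buyer with an inferior good.

Theorem 4.2 cannot be improved to the conclusion of Theorem 3.3.

**PROPOSITION 4.3.** *The utility*

$$u(q)=\frac{q_2}{q_1}\exp\Big(-\frac1{2q_1q_2}\Big),\qquad q\in\mathbb R^2_{++},$$

*extended by zero to the boundary, defines a buyer who is not homothetic and who has the skew-symmetric block*

$$x=q,\qquad s=[p_1+q_2;\ p_2-q_1],\qquad w=e/2. \tag{4.1}$$

*Proof.* With $m=q_1q_2$ we have $u=q_2^2m^{-1}\exp(-1/(2m))$, so $u$ is continuous. On the interior it is positive and increasing in $q_2$. Hence it is locally nonsatiated and all demanded bundles are interior. We have

$$m\,\nabla\log u(q)=\Big[\frac1{2q_1}-q_2;\ \frac1{2q_2}+q_1\Big].$$

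For $(q,p)\in\Gamma$ this vector is proportional to $p$. Its scalar product with $q$ is $1$, so it equals $p$. Thus $(q,p)$ extends to a solution of (4.1).

The linear equations in (4.1) give $x^Ts=q^Tp$, so the block is skew-symmetric. By the first part of Lemma 2.2 it has at most one solution for each $p$. Therefore the demand is single-valued and the block models it. Finally, the relation $p_1q_1=1/2-q_1q_2$ holds on $\Gamma$ and is not preserved by $(q,p)\mapsto(\lambda q,p/\lambda)$ for $\lambda\neq1$. ∎

With budget $B$ this buyer chooses $q_1q_2<1/2$ and $p_2q_2>B/2$, so that $q_1<p_2/B$. The demand for the first good thus tends to zero as the buyer becomes rich. The corresponding block has $s=[p_1+Bq_2;\,p_2-Bq_1]$. By Theorem 3.3, no choice of monotone blocks can remove the budget from the matrices.

### 4.3. CES buyers.

**PROPOSITION 4.4.** *Let $d\ge2$, $c>0$ and $\rho\in(-\infty,1)\setminus\{0\}$. The buyer with utility $u(q)=(\sum_jc_jq_j^\rho)^{1/\rho}$, extended continuously to $\mathbb R^d_+$, has no monotone block.*

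*Proof.* For $q>0$ we have $(q,p)\in\Gamma$ if and only if $p=\nabla\log u(q)$. If there is a monotone block, we can select a semialgebraic curve of solutions with $q=[t;1;\dots;1]$ and $p>0$. Along this curve

$$1/p_1=t+\beta t^r,\qquad r=1-\rho,\qquad\beta=(c_2+\dots+c_d)/c_1 ,$$

where $r>0$ and $r\ne1$. By Lemma 4.1 we have $\operatorname{Im}t\,\operatorname{Im}(1/p_1)\ge0$ on every analytic continuation. With $t=\exp(\sigma+\mathrm i\theta)$ this becomes

$$\sin\theta\,\big(\sin\theta+\beta\exp((r-1)\sigma)\sin r\theta\big)\ge0 .$$

The inequality holds outside a discrete set of pairs $(\sigma,\theta)$, and hence everywhere. Letting $(r-1)\sigma\to\infty$ gives $\sin\theta\sin r\theta\ge0$ for all $\theta$. This fails for $\theta$ slightly larger than $\pi/\max\{1,r\}$. ∎

## 5. Conclusions.

We have characterized the buyers that have monotone blocks in two situations: when the matrices are independent of the budget, as they are in the linear Fisher model, and when the buyer is homothetic. In both cases they are the CDL buyers, so the resulting markets are LPWC problems. For homothetic buyers the least size of a block equals the least size of a factorization, and it can be exponential even when the demand is easy to compute.

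When the matrices depend on the budget, monotone wCPs also model some buyers with inferior goods, and skew-symmetric blocks always suffice. We have not obtained an explicit list of the utilities that occur in this case.

All our negative results concern exact models over the orthant in which quantities and prices enter linearly. They do not exclude approximate models, nonlinear changes of variables, or other cones. We do not know whether the sufficient wCPs of [16] model any homothetic buyer outside the CDL class.
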